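# Which transport maps are counterfactual maps? Existence and rigidity in causal models with feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Lara and Ganassali gave criteria for the counterfactual maps of a given structural causal model to be cyclically monotone or quantile-preserving transports. These criteria do not say whether such a model exists or what its graph can be, and the second one involves an unspecified transport map $\Phi$.

We first show that every path-independent family of transport maps between countably many densities is the family of counterfactual maps of a simple model with independent scalar noises and no self-loops. The outcome variables may be linked by any strongly connected graph. This answers the existence question left open for quantile-preserving maps. It also leads to an exact description of the graphs on which simple models support cyclically monotone, quantile-preserving or Knothe–Rosenblatt counterfactuals.

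We then show that continuous models are rigid. For a generic pair of marginals, $\Phi$ must be diagonal, the graph must be complete and the mechanisms are explicit. Such a model exists if and only if the reference measure is a product of measures supported on intervals.

## 1 Introduction

**Matching interventional marginals.** An experiment can reveal the law $P_a$ of an outcome $X\in\mathbb R^d$ under each treatment $a$. It cannot reveal how the outcomes of one individual are paired across treatments. A structural causal model (SCM) supplies this pairing: it writes $X_a=g_a(U)$ with a common noise $U\sim Q$, and the counterfactual maps are $C_{a'\leftarrow a}=g_{a'}\circ g_a^{-1}$. A popular shortcut is to choose the pairing directly, as a cyclically monotone (CM), quantile-preserving (QP) or Knothe–Rosenblatt (KR) transport (De Lara et al., 2024; Torous et al., 2024; Ribeiro et al., 2025).

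The main theorem of De Lara and Ganassali (2025, Section 4.1.1) compares the two approaches. For a possibly cyclic SCM with injective $g_a$ and marginals having densities, it states that:

1. the counterfactual maps are the CM maps if and only if the $g_a$ are pairwise cyclically comonotone;
2. they are the QP maps for a reference measure $p_0$ if and only if some injective $\Phi$ with $\Phi\sharp p_0=Q$ makes every $g_a\circ\Phi$ cyclically monotone.

Its authors point out three gaps. The theorem starts from a model, and they leave open whether QP maps always come from one. It does not cover KR maps in cyclic models. Finally, they can draw conclusions on the graph only by assuming that $\Phi$ is diagonal.

**Link with feedback.** We address all three gaps. Theorem 1 shows that one feedback loop through the outcomes suffices to produce any countable path-independent family of transports between densities. Theorem 3 determines the graphs that support each of the three classical transports. For continuous models, Theorem 5 strengthens item 2: generically, the diagonal form of $\Phi$ is a conclusion rather than an assumption. This separates two standard notions of quantile. Hypercube quantiles come from an explicit continuous model, whereas center-outward quantiles generically come from none, even for a binary treatment.

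**Paper outline.** Section 2 fixes the framework. Section 3 states the results, first for general models and then for continuous ones. Section 4 discusses their scope and the related literature. The proofs are in the appendices.

### Basic notation

Throughout, $d\ge2$, $[d]=\{1,\dots,d\}$ and $(e_i)$ is the canonical basis. We write $x_I=(x_i)_{i\in I}$, $x_{-i}=x_{[d]\setminus\{i\}}$, and $T\sharp\mu$ for a pushforward. Densities are relative to the Lebesgue measure. We set $\mathbb I=[0,1)$ and denote by $\lambda$ the uniform law on any power of $\mathbb I$. A *box* is a product of intervals. A map $\Phi$ is *diagonal* if each $\Phi_i(x)$ depends on $x_i$ only.

## 2 Transport maps and causal models

### 2.1 Three transports

Let $\mu,\nu,p_0$ be probability measures on $\mathbb R^d$ with densities.

- $\mathrm{CM}(\mu,\nu)$ is the $\mu$-a.e. unique gradient of a convex function pushing $\mu$ to $\nu$ (McCann, 1995).
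- $\mathrm{QP}(\mu,\nu;p_0)=\mathrm{CM}(p_0,\nu)\circ\mathrm{CM}(\mu,p_0)$ preserves the quantiles of Chernozhukov et al. (2017). The uniform law on $[0,1]^d$ gives hypercube quantiles. The spherical uniform law on the unit ball gives center-outward quantiles (Hallin et al., 2021).
- $\mathrm{KR}(\mu,\nu)$ is the $\mu$-a.e. unique transport whose $i$th component depends on $x_1,\dots,x_i$ only and is non-decreasing in $x_i$.

A family of transports $T_{a'\leftarrow a}$ from $P_a$ to $P_{a'}$ is *path independent* if, for all $a,a',a''$,
$$T_{a\leftarrow a}=\mathrm{Id}\quad\text{and}\quad T_{a''\leftarrow a'}\circ T_{a'\leftarrow a}=T_{a''\leftarrow a}\qquad P_a\text{-a.e.}$$
QP and KR families always have this property. CM families have it when there are two marginals, but not in general (De Lara and Ganassali, 2025, Section 2.6).

### 2.2 Problem setup

We use the framework of De Lara and Ganassali (2025). The nodes are the outcomes $1,\dots,d$ and a treatment $\mathtt a$. An SCM $\mathcal M$ with directed graph $\mathcal G$ consists of equations
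$$v_i=f_i(v_{\mathrm{pa}(i)},u_i),\qquad i\in[d]\cup\{\mathtt a\}.$$
Each variable and each noise ranges over a Borel subset of $\mathbb R$, the $f_i$ are Borel, and the noises are independent. We write $v=(x,a)$, $\mathcal A$ for the set of treatment values, and $\mathcal U$ and $Q$ for the range and the law of $U=(U_1,\dots,U_d)$. The restriction of $\mathcal G$ to $[d]$ is $\mathcal G_{\mathtt x}$.

*All graphs are assumed to have no self-loops.* Otherwise the equations $x_i=x_i+g_a^{-1}(x)_i-u_i$ would encode arbitrary bijections $g_a$ without describing any mechanism.

**Definition (Solvability).** $\mathcal M$ is *uniquely solvable with respect to* a set of nodes $I$ if there is a Borel map $S_I$ with the following property. For almost every noise and every value of the variables outside $I$, the equations indexed by $I$ have exactly one solution, namely $v_I=S_I(v_{\mathrm{pa}(I)\setminus I},u_I)$.

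Let $\mathfrak S$ be the class of models that are uniquely solvable with respect to $[d]$ and $[d]\cup\{\mathtt a\}$, with a version of $S_{[d]}$ for which every $g_a=S_{[d]}(a,\cdot)$ is injective. This is the class in the theorem recalled above. A model of $\mathfrak S$ is *simple* if it is uniquely solvable with respect to every set of nodes (Bongers et al., 2021). Every perfect intervention then has a well-defined effect.

**Definition (Realization).** A model $\mathcal M\in\mathfrak S$ *realizes* the transports $(T_{a'\leftarrow a})$ between $(P_a)_{a\in\mathcal A}$ if $g_a\sharp Q=P_a$ and $g_{a'}=T_{a'\leftarrow a}\circ g_a$ holds $Q$-a.e., for all $a,a'$.

## 3 When classical transports are counterfactual maps

### 3.1 General case

**Definition (Saturated graphs).** $\mathcal G$ is *saturated* if $\mathtt a$ is a parent of every outcome and the strongly connected components of $\mathcal G_{\mathtt x}$ can be listed as $B_1,\dots,B_r$ so that, for every $s$, each node of $J_{s-1}=B_1\cup\dots\cup B_{s-1}$ has a child in $B_s$.

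A family of transports is then *block triangular* if each $T_{a'\leftarrow a}(x)_{J_s}$ is $P_a$-a.e. a Borel function of $x_{J_s}$. This condition is empty when $\mathcal G_{\mathtt x}$ is strongly connected.

**Theorem 1 (Counterfactual maps on saturated graphs).** *Let $\mathcal G$ be saturated, let $\mathcal A$ be countable, and let $(P_a)_{a\in\mathcal A}$ have densities. A family of transports between these marginals is realized by a simple SCM with graph $\mathcal G$ if and only if it is path independent and block triangular.*

In particular, the QP maps between countably many densities are counterfactual maps for every reference density, and one can take $\mathcal G_{\mathtt x}$ to be the cycle $1\to2\to\dots\to d\to1$. The CM maps are counterfactual maps exactly when they are path independent.

The difficulty is that a node sees only its parents and its own noise, and that the same independent noises must serve for all treatments. We obtain them from the following lemma.

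**Lemma 2 (Separating noises).** *Let $Z$ be a random vector in $E=\mathbb R^p$, and let $Y$ be a possibly empty subvector of $Z$. Let $(\xi_l)$ be a nonempty countable family of Borel functions such that each $\xi_l(Z)$ has a conditional density given $Y$. For every $n\ge1$, there are a Borel map $\upsilon:E\to\mathbb I^n$ and Borel sets $E_0\subseteq E$, $\mathcal U_0\subseteq\mathbb I^n$, with $\mathbb P(Z\in E_0)=\lambda(\mathcal U_0)=1$ and $\upsilon(E_0)\subseteq\mathcal U_0$, such that:*

*(a) $\upsilon(Z)$ is uniform and independent of $Y$;*

*(b) $z\mapsto(y,\upsilon(z))$ is injective on $E_0$, where $y$ is the corresponding subvector of $z$;*

*(c) if $u\in\mathcal U_0$, $z,z'\in E_0$ and $i\ne j$ satisfy $\upsilon_i(z)=u_i$, $\upsilon_j(z')=u_j$ and $\xi_l(z)=\xi_l(z')$ for some $l$, then $z=z'$.*

Think of $z$ as an individual and of the $\xi_l(z)$ as their potential outcomes. Property (c) says that two nodes cannot explain the same value by two different individuals.

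We next ask which graphs work for all marginals. We say that $\mathcal G$ *supports* a type of transport in a class of models if every countable path-independent family of that type between densities is realized by a model of the class with graph $\mathcal G$.

**Theorem 3 (Graphs supporting the classical transports).** *Fix a reference measure $p_0$ with a density. To support CM, QP or KR maps in $\mathfrak S$, a graph must contain every arrow $\mathtt a\to i$. Suppose that $\mathcal G$ does. Then:*

*(i) $\mathcal G$ supports CM maps in $\mathfrak S$ $\iff$ it supports QP maps in $\mathfrak S$ $\iff$ $\mathcal G_{\mathtt x}$ is connected as an undirected graph and each node has a parent and a child in $\mathcal G_{\mathtt x}$;*

*(ii) $\mathcal G$ supports CM maps in simple models $\iff$ it supports QP maps in simple models $\iff$ $\mathcal G_{\mathtt x}$ is strongly connected;*

*(iii) $\mathcal G$ supports KR maps in simple models $\iff$ it is saturated and each $J_s$ has the form $\{1,\dots,m\}$.*

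*Whenever a condition fails, there is a counterexample with two marginals.*

### 3.2 Continuous case

The models of Theorem 1 are only measurable. The answer changes when solutions must depend continuously on the noise.

**Definition (Continuous models).** A model $\mathcal M\in\mathfrak S$ is *continuous* if $\mathcal U$ is an open box on which $Q$ has full support, each $g_a$ is continuous, and $g_a(u)$ is the only solution of the outcome equations for every $a$ and every $u\in\mathcal U$.

We call marginals $(P_a)_{a\in\mathcal A}$ with densities *regular* if $\mathrm{CM}(P_a,p_0)=\nabla\psi_a$, where $\psi_a:\mathbb R^d\to\mathbb R$ is strictly convex and differentiable and $(a,x)\mapsto\psi_a(x)$ is Borel. Here $\mathcal A$ may be uncountable. We call $p_0$ an *interval product* if it is a product of measures whose supports are intervals.

**Proposition 4 (The potential model).** *Let $p_0$ be an interval product with a density, and let $(P_a)$ be regular. Let $\mathcal U$ be the interior of the support of $p_0$, let $Q=p_0$, and set*
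$$f_i(a,x_{-i},u_i)=\operatorname*{argmin}_{x_i\in\mathbb R}\ \{\psi_a(x)-u_ix_i\}.\tag{1}$$
*This defines a simple continuous SCM that realizes the QP maps.*

Equation (1) is a best response in a potential game (Monderer and Shapley, 1996). Generically, it is the only possibility.

To make this precise, let $\mathcal H$ be the set of homeomorphisms $q$ of $\mathbb R^d$ that are gradients of convex functions and for which $q\sharp p_0$ has a density. Each $q\in\mathcal H$ is the quantile map of the regular marginal $q\sharp p_0$. Declare that $q_n\to q$ if the convergence is locally uniform and $q_n\sharp p_0\to q\sharp p_0$ in total variation. This makes $\mathcal H$ a Polish space.

**Theorem 5 (Rigidity of QP counterfactuals).** *Let $p_0$ have a density. There is a dense $G_\delta$ set $\mathcal R\subseteq\mathcal H^2$ with the following property. Let $(P_a)$ be any regular family that contains $q_0\sharp p_0$ and $q_1\sharp p_0$ for some $(q_0,q_1)\in\mathcal R$.*

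*(i) A continuous SCM with these marginals realizes the QP maps if and only if there is a **diagonal** homeomorphism $\Phi$, from an open box of full $p_0$-measure onto $\mathcal U$, such that $\Phi\sharp p_0=Q$ and every $g_a\circ\Phi$ is cyclically monotone.*

*(ii) Such a model exists if and only if $p_0$ is an interval product.*

*(iii) In any such model, $\mathcal G_{\mathtt x}$ contains all $d(d-1)$ arrows. At every solution, the mechanisms are given by (1) with $u_i$ replaced by $\Phi_i^{-1}(u_i)$.*

Some exceptional set is unavoidable. If $p_0$ is a correlated Gaussian and $q_0=q_1=\mathrm{Id}$, an acyclic linear model realizes the QP map.

Continuity also restricts CM counterfactuals. The next obstruction has nothing to do with path independence, since it involves two marginals only.

**Proposition 6 (A smooth CM map with no homeomorphic model).** *Let $d\ge3$. There are $P_0,P_1$ with smooth positive densities such that $\mathrm{CM}(P_0,P_1)$ is a smooth diffeomorphism of $\mathbb R^d$ and is realized by no continuous SCM whose maps $g_0,g_1$ are onto $\mathbb R^d$.*

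### 3.3 Take-home message: what a choice of transport assumes

If feedback is allowed and nothing is asked beyond measurability, compatibility with an SCM amounts to path independence. Under continuity, choosing QP counterfactuals is generically a strong causal assumption. The coordinates of the multivariate rank must be the independent noises, up to a reparameterization of each, and every outcome must be a direct cause of every other.

## 4 Further discussions

### 4.1 On the scope of the results

Theorems 1 and 3 concern countable treatment sets. They use solvability for almost every noise, as in Bongers et al. (2021) and De Lara and Ganassali (2025), and their mechanisms are not meant for computation. Theorem 5 is generic in the sense of Baire and makes no claim about a prescribed pair of marginals.

### 4.2 Related works

The closest work is De Lara and Ganassali (2025), whose CM criterion extends one of Torous et al. (2024). They also realize KR maps by acyclic models. Dance and Bloem-Reddy (2024) identified the algebraic constraints on counterfactual transports and their representation through a common latent variable. De Lara (2025) studies which counterfactuals a given acyclic graph allows.

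Ribeiro et al. (2025) use $\mathrm{CM}(p_0,P_a)$ as the mechanism of a single vector-valued node. Braun et al. (2026) study how that model depends on $p_0$ and how to test it. A vector-valued mechanism does not provide one equation and one independent noise per outcome, which is the problem treated here.

Two ideas behind Lemma 2 come from other fields. Producing an isomorphism by a Baire argument on couplings goes back to Burton and Rothstein (1977). Property (c) is a measurable analogue of decomposing a nearly complete graph into induced matchings (Birk et al., 1993; Alon et al., 2013). We obtain it by splitting a list into one entry and the rest, as in the coded caching scheme of Maddah-Ali and Niesen (2014).

### 4.3 Open questions

We do not know whether Proposition 6 holds for $d=2$. We have not determined the graphs that support KR maps in the whole class $\mathfrak S$. It also remains to decide whether QP maps with a non-product reference can always be realized when $\mathcal A$ is uncountable.

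## 5 Conclusion

For countably many densities, path independence is the only obstruction to reading transport maps as structural counterfactuals. Continuity brings further obstructions. For generic QP maps, it leaves a single model when the reference measure is an interval product, and none otherwise.

## References

- N. Alon, A. Moitra, B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. *J. Eur. Math. Soc.* 15, 2013.
- L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.
- R. Arens. Topologies for homeomorphism groups. *Amer. J. Math.* 68, 1946.
- Y. Birk, N. Linial, R. Meshulam. On the uniform-traffic capacity of single-hop interconnections employing shared directional multichannels. *IEEE Trans. Inf. Theory* 39, 1993.
- S. Bongers, P. Forré, J. Peters, J. M. Mooij. Foundations of structural causal models with cycles and latent variables. *Ann. Statist.* 49, 2021.
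- M. Braun, A. Daoud, J. M. Peña. Symmetries of counterfactuals: identification and testability of counterfactual maps from covariate heterogeneity. arXiv:2611.22948, 2026.
- R. Burton, A. Rothstein. Isomorphism theorems in ergodic theory. Technical report, Oregon State University, 1977.
- V. Chernozhukov, A. Galichon, M. Hallin, M. Henry. Monge–Kantorovich depth, quantiles, ranks and signs. *Ann. Statist.* 45, 2017.
- H. Dance, B. Bloem-Reddy. Counterfactual cocycles: a framework for robust and coherent counterfactual transports. arXiv:2405.13844, 2024.
- L. De Lara. Canonical representations of Markovian structural causal models. arXiv:2507.16370, 2025.
- L. De Lara, L. Ganassali. What is a good matching of probability measures? A counterfactual lens on transport maps. arXiv:2509.16027, 2025.
- L. De Lara, A. González-Sanz, N. Asher, L. Risser, J.-M. Loubes. Transport-based counterfactual models. *J. Mach. Learn. Res.* 25, 2024.
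- M. Hallin, E. del Barrio, J. Cuesta-Albertos, C. Matrán. Distribution and quantile functions, ranks and signs in dimension $d$. *Ann. Statist.* 49, 2021.
- O. Kallenberg. *Foundations of Modern Probability*. Springer, 1997.
- A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.
- M. A. Maddah-Ali, U. Niesen. Fundamental limits of caching. *IEEE Trans. Inf. Theory* 60, 2014.
- R. J. McCann. Existence and uniqueness of monotone measure-preserving maps. *Duke Math. J.* 80, 1995.
- D. Monderer, L. S. Shapley. Potential games. *Games Econom. Behav.* 14, 1996.
- F. De Sousa Ribeiro, A. Santhirasekaram, B. Glocker. Counterfactual identifiability via dynamic optimal transport. *NeurIPS*, 2025.
- R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
- W. Torous, F. Gunsilius, P. Rigollet. An optimal transport approach to estimating causal effects via nonlinear difference-in-differences. *J. Causal Inference* 12, 2024.

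## A Proofs of Section 3.1

We use three facts about standard Borel spaces (Kechris, 1995). A Borel injection has a Borel image and a Borel inverse. A map with a Borel graph is Borel. Every such space has a Borel injection into the middle-thirds Cantor set $\mathcal C$, which is Lebesgue-null.

### Proof of Lemma 2

**Step 1: a space of couplings.** Let $\Pi$ be the set of laws of pairs $(Z,U)$ in which $Z$ has its given law and $U$ is uniform on $\mathbb I^n$ and independent of $Y$. This set is nonempty, tight and weakly closed, hence compact and metrizable.

The laws of $Z$ and of $(Y,U)$ are constant on $\Pi$. Approximating indicators in $L^1$ by bounded continuous functions therefore shows that $\pi\mapsto\pi(Z\in A,(Y,U)\in A')$ is continuous for all Borel sets $A,A'$.

For an integer $t\ge1$, partition $E$ into the dyadic cubes of side $2^{-t}$ contained in $[-t,t)^p$ and the complement of their union. Let $\alpha_t(z)$ be the cell containing $z$, and put $c_t(z,u)=(\alpha_t(z),\lfloor2^tu\rfloor)$. If $c_t$ has the same law under $\pi_t$ as under $\pi$ for all large $t$, then $\pi_t\to\pi$.

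**Step 2: open conditions.** For an integer $m\ge1$, consider the following conditions on $\pi\in\Pi$.

- $(1_m)$ There is a Borel $F$ with $\pi(\lfloor2^mU\rfloor\ne F(Z))<2^{-m}$.
- $(2_m)$ There is a Borel $F$ with $\pi(\alpha_m(Z)\ne F(Y,U))<2^{-m}$.
- $(3_{m,l,i,j})$, for $i\neq j$. There are a finite union of Borel rectangles $K\subseteq E\times\mathbb I^n$ and a Borel set $N\subseteq\mathbb I^n$, with $\pi(K)>1-2^{-m}$ and $\lambda(N)<2^{-m}$, such that the following holds. If $(z,v),(z',v')\in K$ satisfy $\xi_l(z)=\xi_l(z')$ and $\alpha_m(z)\ne\alpha_m(z')$, then every $u$ with $u_i=v_i$ and $u_j=v'_j$ lies in $N$.

By Step 1, each condition defines an open set.

**Step 3: density.** Fix $(Z,U)\sim\pi$ and $t\ge m$, on a space carrying further independent uniform variables. Write $D=\lfloor2^tU\rfloor$ and $c=c_t(Z,U)$. It suffices to find $U'$ such that the law of $(Z,U')$ lies in $\Pi$, satisfies the condition, and gives $c_t$ the same law. Note that
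$$U'=2^{-t}(D+V)\tag{2}$$
meets the first and last requirements whenever $V$ is uniform on $\mathbb I^n$ and independent of $(Y,D)$. Note also that $\xi_l(Z)$ keeps a conditional density when we condition on $Y$ and on a finite-valued variable.

*Condition $(1_m)$.* Take any $l$, and evaluate at $\xi_l(Z)$ its conditional distribution function given $(Y,\alpha_t(Z))$. The result $R$ is a function of $Z$, is uniform, and is independent of $(Y,\alpha_t(Z))$. By noise outsourcing (Kallenberg, 1997), there is a Borel $H$ such that $U'=H(Y,\alpha_t(Z),R)$ has the same conditional law as $U$ given $(Y,\alpha_t(Z))$. This $U'$ is a function of $Z$ and meets all the requirements.

*Condition $(2_m)$.* Given $(Y,D)$, divide $\mathbb I$ into consecutive intervals whose lengths are the conditional probabilities of the values of $\alpha_t(Z)$. Draw $V_1$ uniformly in the interval of the actual value, and draw $V_2,\dots,V_n$ uniformly and independently. Then $V$ is uniform and independent of $(Y,D)$. With (2), the pair $(Y,U')$ determines $\alpha_t(Z)$, hence $\alpha_m(Z)$.

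*Condition $(3_{m,l,i,j})$.* Number the possible values of $c_t$ from $1$ to $k$, and fix an integer $L>2^mk$. Let $W_M(s)\in\{0,\dots,L-1\}^k$ be the first $k$ base-$L$ digits of the fractional part of $Ms$.

Under any density on $\mathbb R$, the law of $W_M$ tends to the uniform law as $M\to\infty$. This is clear for step densities and extends by $L^1$ approximation. Apply it conditionally on $(Y,c)$. By dominated convergence and conditional maximal coupling, there are $M$ and a uniform word $W$, independent of $(Y,c)$, with
$$\mathbb P\big(W\ne W_M(\xi_l(Z))\big)<2^{-m}.$$
Let the first digit of $V_i$ be $W_c$. Let the first $k-1$ digits of $V_j$ be $(W_b)_{b\ne c}$, in order. Draw all other digits of $V$ uniformly and independently. Then $V$ is uniform given $(Y,c)$, and we define $U'$ by (2).

Let $K$ be the set of $(z,v)$ such that, with $c=c_t(z,v)$ and $w=W_M(\xi_l(z))$, the fractional part of $2^tv_i$ starts with $w_c$ and that of $2^tv_j$ starts with $(w_b)_{b\ne c}$. It is a finite union of rectangles, and $\mathbb P((Z,U')\in K)>1-2^{-m}$.

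Let $N$ be the set of $u$ for which the first fractional digit of $2^tu_i$ occurs among the first $k-1$ fractional digits of $2^tu_j$. Then $\lambda(N)\le(k-1)/L<2^{-m}$.

Two points $(z,v),(z',v')$ as in the condition share the word $w$ and have different labels $c\ne c'$. Thus $w_c$ occurs in $(w_b)_{b\ne c'}$, which is the required property.

**Step 4: conclusion.** By Baire's theorem, some $\pi$ satisfies all the conditions. We apply the Borel–Cantelli lemma to each sequence of conditions.

The conditions $(1_m)$ give $U=\upsilon(Z)$ a.s. for a Borel $\upsilon$, whence (a). Let $\mathcal U_0$ consist of the points that, for each $(l,i,j)$, lie in only finitely many of the sets $N$. Let $E_0$ consist of the $z$ such that $\upsilon(z)\in\mathcal U_0$ and the pair $(z,\upsilon(z))$

- satisfies the equality in $(2_m)$ for all large $m$, and
- for each $(l,i,j)$, lies in $K$ for all large $m$.

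Both sets have full measure. Distinct points have different $\alpha_m$ for all large $m$, so (b) and (c) follow. ∎

When $n\ge2$, taking $u=\upsilon(z')$ in (c) shows that
$$(\xi_l,\upsilon_i)\text{ is injective on }E_0\text{ for all }l,i.\tag{3}$$

### A necessary condition

**Lemma 7 (Ancestral sets).** *Let $\mathcal M\in\mathfrak S$ and $X_a=g_a(U)$. Let $I\subseteq[d]$ be closed under taking parents in $\mathcal G_{\mathtt x}$, and suppose that each $X_{a,I}$ is a.s. a function of $U_I$. Then $X_{a',I}$ is a.s. a function of $X_{a,I}$ for all $a,a'$.*

The hypothesis on $X_{a,I}$ is automatic for simple models.

*Proof.* Let $U'_I$ be a conditionally independent copy of $U_I$ given $X_{a,I}$, with $(U_I,U'_I)$ independent of $U_{I^c}$. Then $U'=(U'_I,U_{I^c})$ has law $Q$. The vector $X_a$ solves the equations for the noise $U'$: those indexed by $I$ because $(X_{a,I},U'_I)$ has the law of $(X_{a,I},U_I)$, and the others because they are unchanged. Hence $g_a(U')=g_a(U)$, and $U'=U$ a.s. So $U_I$ is a.s. a function of $X_{a,I}$, and so is $X_{a',I}$. ∎

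### Proof of Theorem 1

Path independence is clearly necessary. Each $J_s$ is closed under taking parents, since an arrow from a later component to an earlier one would merge them. Lemma 7 then gives block triangularity. We now prove sufficiency.

**Step 1: the noises.** Fix $a_0\in\mathcal A$, let $Z\sim P_{a_0}$, and put $X_a=T_{a\leftarrow a_0}(Z)$. Then $Z=T_{a_0\leftarrow a}(X_a)$ a.s. By block triangularity, $X_{a,J_s}$ and $Z_{J_s}$ are a.s. functions of each other.

Fix a block $B=B_s$ and write $J=J_{s-1}$. Choose Borel maps $\xi^a$ with $X_{a,J\cup B}=\xi^a(Z_{J\cup B})$ a.s. Since $P_a$ has a density, each $X_{a,k}$ with $k\in B$ has a conditional density given $Z_J$. Apply Lemma 2 to $Z_{J\cup B}$, with $Y=Z_J$, the functions $(\xi^a_k)_{a\in\mathcal A,k\in B}$, and noise coordinates indexed by $B$. Removing a null set from $E_0$, we may assume that on $E_0$, for every $a$, the $\xi^a_k$ avoid $\mathcal C$ and $\xi^a_J(z)$ determines $z_J$.

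Set $U_B=\upsilon(Z_{J\cup B})$. It is independent of $Z_J$, which determines the noises of the earlier blocks. Hence $U$ is uniform on $\mathbb I^d$.

**Step 2: the mechanisms.** Outcomes range over $\mathbb R$, and we take $f_{\mathtt a}=u_{\mathtt a}$. Every outcome has $\mathtt a$ as a parent, so we fix $a$ and drop it from the notation.

The *local data* of a node $i\in B$ are $(u_i,x_{\mathrm{pa}(i)\cap J})$. For $z\in E_0$, put
$$\eta_i(z)=(\upsilon_i(z),\xi_{\mathrm{pa}(i)\cap J}(z)).$$
Every node of $J$ has a child in $B$, so $\eta_B=(\eta_i)_{i\in B}$ is injective on $E_0$ by (b). If $B=\{i\}$, let $f_i$ return $\xi_i(z)$ when the local data equal $\eta_i(z)$ for some $z\in E_0$, and $0$ otherwise.

Suppose that $|B|\ge2$, and choose a root $\rho\in B$. By strong connectivity, each $i\in B\setminus\{\rho\}$ has a parent $i^-\in B$ on a shortest path from $\rho$ to $i$, and a child $i^+\in B$ on a shortest path from $i$ to $\rho$. Let $D_i$ be the set of nodes $k$ whose path $k,k^+,k^{++},\dots,\rho$ contains $i$. Then $D_\rho=B$, and $D_i$ is the disjoint union of $\{i\}$ and the sets $D_k$ with $k^+=i$.

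A *state* of node $i$ is a pair $(z,w)$. The *guess* $z$ is an element of $E_0$ or a failure symbol $\bot$. The *report* $w$ is a list of possible local data indexed by $D_i$, or $\bot$. Fix a Borel injection $\mathrm{code}_i$ of the states into $\mathcal C$, and set
$$\mathrm{out}_i(z,w)=\begin{cases}\xi_i(z)&\text{if }z\ne\bot\text{ and }w=\eta_{D_i}(z),\\ \mathrm{code}_i(z,w)&\text{otherwise.}\end{cases}$$
Node $i$ *reads* the value $x_k$ of a parent $k\in B$ as

- $(z,w)$ if $x_k=\mathrm{code}_k(z,w)$;
- $(z,\eta_{D_k}(z))$ if $x_k=\xi_k(z)$ and $\upsilon_i(z)=u_i$ for some $z\in E_0$, which is unique by (3);
- $(\bot,\bot)$ otherwise.

The mechanism $f_i$ returns $\mathrm{out}_i(z_i,w_i)$, computed as follows.

- The report $w_i$ joins the local data of $i$ to the reports read from the nodes $k$ with $k^+=i$. It is $\bot$ if one of those reports is $\bot$.
- For $i\ne\rho$, let $z$ be the guess read from $i^-$. Then $z_i=z$ if $z\ne\bot$ and $\upsilon_i(z)=u_i$, and $z_i=\bot$ otherwise.
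- The guess $z_\rho$ is the $z\in E_0$ with $\eta_B(z)=w_\rho$ if there is one, and $\bot$ otherwise.

These are Borel functions of the parents and of $u_i$.

Call a guess $z$ *admissible at $k$* if $z=\bot$ or $\upsilon_k(z)=u_k$. Computed guesses are always admissible. For $u_B\in\mathcal U_0$, property (c) gives the following reading rule.

> **(R)** If $x_k=\mathrm{out}_k(z,w)$ with $z$ admissible at $k$, then a child $i\in B$ reads $(z,w)$. The only exception is when $x_k=\xi_k(z)$ and $\upsilon_i(z)\ne u_i$, in which case it reads $(\bot,\bot)$.

**Step 3: the model is simple.** The mechanisms of a block use only $a$, that block and the earlier blocks. It therefore suffices to solve the equations indexed by a set $I\subseteq B$, with $|B|\geq2$, $u_B\in\mathcal U_0$, and all other variables frozen at arbitrary values.

By (R), at any solution the guesses obey the following recursion when $i,i^-\in I$: $z_i=z_{i^-}$ if $z_{i^-}$ is admissible at $i$, and $z_i=\bot$ otherwise. When $i^-\notin I$, the guess $z_i$ is fixed by the frozen values. Once the guesses are known, the reports and the values are determined by recursion along $k\mapsto k^+$. Conversely, by (R) again, the vector obtained from these two recursions satisfies the equation of every node of $I\setminus\{\rho\}$. If $\rho\notin I$, there is thus exactly one solution, and it is Borel in the inputs.

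Suppose that $\rho\in I$. For a guess $\zeta$ admissible at $\rho$, run the recursions from $z_\rho=\zeta$, and denote the results by $z_i(\zeta)$, $w_i(\zeta)$, $x_i(\zeta)$. Let $\Gamma(\zeta)$ be the guess that the root computes from $w_\rho(\zeta)$. The solutions are the vectors $x(\zeta)$ with $\Gamma(\zeta)=\zeta$. We show that $\Gamma(\bot)$ is the only fixed point.

For $k\in I$, either $z_k(\zeta)=z_k(\bot)$, or else $z_k(\zeta)=\zeta$ and $z_k(\bot)=\bot$. We claim that
$$w_i(\zeta)\in\{w_i(\bot),\bot\}\qquad(i\in I).\tag{4}$$
Argue by induction towards the root, and consider $k$ with $k^+=i$.

- If $k\notin I$, node $i$ reads the same report in both runs.
- If $k\in I$ and $w_k(\zeta)=\bot$, it reads $\bot$ in the run from $\zeta$.
- Otherwise $w_k(\zeta)=w_k(\bot)$. If the guesses at $k$ also agree, so do the values. If they differ, then by (R) node $i$ reads $w_k(\bot)$ in the run from $\bot$, and $w_k(\bot)$ or $\bot$ in the run from $\zeta$.

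This proves (4). Hence $\Gamma(\zeta)\in\{\Gamma(\bot),\bot\}$ for all $\zeta$, which settles the case $\Gamma(\bot)=\bot$.

Suppose that $z^*=\Gamma(\bot)\ne\bot$. Then $z^*$ is the only possible fixed point. Let $I^*$ be the set of nodes $i$ whose path $i,i^+,\dots,\rho$ lies in $I$. Since $w_\rho(\bot)\ne\bot$, rule (R) shows that every report along such a path is read correctly in the run from $\bot$. So the $i$th entry of $w_\rho(\bot)=\eta_B(z^*)$ is the true local data of $i$, and $\upsilon_i(z^*)=u_i$ for all $i\in I^*$.

Now repeat the induction on $I^*$ with $\zeta=z^*$. The exception in (R) cannot occur for the guess $z^*$, so $w_i(z^*)=w_i(\bot)$ on $I^*$. In particular $\Gamma(z^*)=z^*$. In both cases the unique solution is $x(\Gamma(\bot))$, which is Borel in the inputs.

**Step 4: realization.** Let $z\in E_0$, $u_B=\upsilon(z)$ and $x_{J\cup B}=\xi^a(z)$. Each node $i\in B$ then returns $\xi^a_i(z)$. This is immediate if $|B|=1$, and otherwise the node computes the state $(z,\eta_{D_i}(z))$. By uniqueness, $g_a(U)=X_a$ a.s. Path independence gives $g_{a'}(U)=T_{a'\leftarrow a}(g_a(U))$ a.s.

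Finally, $U$ is a.s. a function of each $X_a$. There is thus a Borel set of full measure on which every $g_a$ is injective and avoids $\mathcal C^d$. Outside this set, redefine $g_a$ as a Borel injection into $\mathcal C^d$. This is still a version of the solution map, and it is injective. ∎

### Proof of Theorem 3

**Sufficiency.** Items (ii) and (iii) follow from Theorem 1.

For (i), carry out Step 1 above with $J=\varnothing$ and $B=[d]$, and assume also that the $\xi^a_k$ avoid the positive integers on $E_0$. Fix $a$. Node $i$ looks for $z\in E_0$ with $\upsilon_i(z)=u_i$ and $\xi_k(z)=x_k$ for all its parents $k\in[d]$. It has such a parent, so there is at most one $z$ by (3). If it finds $z$, it returns $\xi_i(z)$. Otherwise it returns $1+m$, where $m$ is the largest positive integer among the values of these parents, or $0$ if there is none.

Let $u\in\upsilon(E_0)$. A solution has no coordinate equal to a positive integer, because a child of a node with the largest such value would return a larger one. So each node $i$ finds some $z_i$. Along an arrow $k\to i$ we have $\xi_k(z_k)=x_k=\xi_k(z_i)$, and (c) gives $z_k=z_i$. By connectedness, all the $z_i$ equal $\upsilon^{-1}(u)$. The unique solution is therefore $\xi(\upsilon^{-1}(u))$, and we conclude as in Step 4.

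**Necessity of the arrows from $\mathtt a$.** Let $P_0=p_0$, and let $P_1$ be its translate by $e_i$. All three transports equal $x\mapsto x+e_i$. If $\mathtt a\notin\mathrm{pa}(i)$, node $i$ has the same inputs under both treatments and cannot change its value.

**Necessity in (i) and (ii).** Let $P_0=p_0$ and $P_1=S\sharp p_0$, where $S=\mathrm{Id}+\mathbf 1\mathbf 1^\top$. The CM and QP maps both equal $S$. Since $p_0$ has a density, $(Sx)_I$ is not a.e. a function of $x_I$ for any nonempty $I\subsetneq[d]$. So Lemma 7 can apply to no such $I$. For simple models this forces strong connectivity.

Suppose that the condition in (i) fails. Take $I=\{i\}$ if $i$ has no parent in $\mathcal G_{\mathtt x}$, $I=[d]\setminus\{i\}$ if $i$ has no child there, or a connected component if $\mathcal G_{\mathtt x}$ is disconnected. Each is closed under taking parents.

It remains to check that $X_{a,I}$ is a function of $U_I$. This is clear in the first case. In the other two, obtain $U''$ from $U$ by resampling $U_{I^c}$ independently. Then $X_{a,I}$ a.s. extends to a solution for $U''$, by evaluating $f_i$ or by appending $g_a(U'')_{I^c}$, respectively. Hence $g_a(U'')_I=g_a(U)_I$ a.s. Lemma 7 applies, a contradiction.

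**Necessity in (iii).** Let $N\sim P_0=\mathcal N(0,\mathrm{Id})$, and let $P_1$ be the law of the vector defined by $X_i=\sum_{j<i}X_j+N_i$. The KR map is $N\mapsto X$, a lower triangular matrix with positive entries on and below the diagonal.

By Lemma 7, every set closed under taking parents is an initial segment of $[d]$. The components are therefore consecutive intervals $B_1,\dots,B_r$, and each $J_s$ is closed under taking parents. Let $B=B_s$ and $J=J_{s-1}$. Under treatment $1$, $X_B$ is a function of $X_{\mathrm{pa}(B)\cap J}$ and of $U_B$, and $U_B$ is independent of $X_J$. So
$$\mathbb E[X_{\min B}\mid X_J]=\sum_{j\in J}X_j$$
is a function of $X_{\mathrm{pa}(B)\cap J}$. This forces $J\subseteq\mathrm{pa}(B)$. ∎

## B Proofs of Section 3.2

Besides invariance of domain, we use four standard facts.

- **(F1)** If $\psi:\mathbb R^d\to\mathbb R$ is strictly convex and differentiable, then $\nabla\psi$ is a homeomorphism onto an open convex set, with inverse $\nabla\psi^*$ (Rockafellar, 1970, Theorem 26.5).
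- **(F2)** If differentiable convex functions on $\mathbb R^d$ converge pointwise to a differentiable function, their gradients converge locally uniformly (Rockafellar, 1970, Theorem 25.7).
- **(F3)** The homeomorphisms of $\mathbb R^d$ form a Polish group under locally uniform convergence (Arens, 1946; Kechris, 1995).
- **(F4)** The gradient $q$ of a differentiable convex function is a.e. differentiable, with a symmetric positive semidefinite derivative (Alexandrov's theorem). If $q$ is injective, $q\sharp p_0$ has a density if and only if $Dq$ is invertible $p_0$-a.e. (Ambrosio et al., 2008, Lemma 5.5.3).

Cyclic monotonicity passes to limits, so $\mathcal H$ embeds as a closed subset of the product of the group in (F3) with $L^1(\mathbb R^d)$. It is therefore Polish.

### Proof of Proposition 4

By (F1), the range of $\nabla\psi_a$ is open and convex. It has full $p_0$-measure, so it contains $\mathcal U$. For $u\in\mathcal U$, the strictly convex function $\psi_a-\langle u,\cdot\rangle$ thus has a minimizer, and is coercive. With any coordinates frozen, it still has exactly one critical point in the remaining ones.

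Hence (1) is well defined. The equations indexed by $I\subseteq[d]$ read $\nabla_I\psi_a(x)=u_I$ and have exactly one solution. The mechanisms and the solution maps have Borel graphs. Take $f_{\mathtt a}=u_{\mathtt a}$. Finally, $g_a=(\nabla\psi_a)^{-1}$ is continuous and injective on $\mathcal U$, and equals $\mathrm{CM}(p_0,P_a)$. ∎

### Monotonicity of continuous models

**Lemma 8 (Coordinate monotonicity).** *Let $\mathcal M$ be continuous. Then $\Omega_a=g_a(\mathcal U)$ is open and connected, and $h_a=g_a^{-1}$ is continuous on it. Moreover:*

*(i) for each $i$ there is a sign $s_{a,i}$ such that $h_{a,i}$ strictly increases along every segment in $\Omega_a$ with direction $s_{a,i}e_i$;*

*(ii) if $j\notin\mathrm{pa}(i)\cup\{i\}$, then $h_{a,i}$ is constant along every segment in $\Omega_a$ parallel to $e_j$.*

*Proof.* The first sentence is invariance of domain. For $x\in\Omega_a$ we have $x_i=f_i(a,x_{-i},h_{a,i}(x))$. So $h_{a,i}$ is injective, hence strictly monotone, on segments parallel to $e_i$. By continuity, the direction of monotonicity is constant on each open box in $\Omega_a$, and therefore on $\Omega_a$.

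For (ii), let $x,x'\in\Omega_a$ differ only in coordinate $j$. Then $x$ also solves the equations for the noise obtained from $h_a(x)$ by replacing its $i$th entry with $h_{a,i}(x')$. Uniqueness of solutions and injectivity of $g_a$ give $h_{a,i}(x)=h_{a,i}(x')$. ∎

### Proof of Theorem 5

**Step 1: the set $\mathcal R$.** For $q\in\mathcal H$, consider the flow
$$\sigma^{q,i}_t(z)=q^{-1}(q(z)+te_i).$$
Fix $i\ne j$, signs $s_0,s_1$, an integer $n\ge1$, and a segment $\Sigma=[z,z+\ell e_j]$ with $z\in\mathbb Q^d$ and $\ell\in\mathbb Q\setminus\{0\}$. An *$i$-path* is a finite concatenation of arcs of the flows $\sigma^{q_0,i}$ and $\sigma^{q_1,i}$, run in the time directions $s_0$ and $s_1$ respectively.

Let $O$ be the set of $(q_0,q_1)$ for which some $i$-path starts at $z$, stays at distance less than $1/n$ from $\Sigma$, and ends at distance less than $1/n$ from $z+\ell e_j$. By (F3), $O$ is open. Let $\mathcal R$ be the intersection of these countably many sets.

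**Step 2: each $O$ is dense.** Let $q_a=\nabla\varphi_a\in\mathcal H$ for $a=0,1$. Each $\varphi_a$ is strictly convex, because $q_a$ is injective. Fix a bounded open neighborhood $N$ of $\Sigma$ with $p_0(N)$ as small as we wish. We modify the potentials only in $N$.

By strict convexity and compactness, the tangent affine functions of $\varphi_a$ at points of $\Sigma$ are at most $\varphi_a-c$ on $\partial N$, for some $c>0$. Let $0<\kappa<c/8$. Adding $3\kappa$ to the maximum of finitely many of them gives a piecewise affine convex function $\chi_a$ with
$$\chi_a>\varphi_a+2\kappa\text{ on }\Sigma,\qquad\chi_a<\varphi_a+4\kappa\text{ on }\overline N,\qquad\chi_a<\varphi_a-2\kappa\text{ on }\partial N.\tag{5}$$
These inequalities survive perturbations that are uniformly small on $\overline N$.

Each $\chi_a$ is locally affine outside finitely many hyperplanes. Translate $\chi_0$ slightly, so that its hyperplanes meet $\Sigma$ in finitely many points. Then translate $\chi_1$ slightly, so that its hyperplanes avoid these points. We can now cut $\Sigma$ into finitely many closed pieces, each with a label $a$ such that $\chi_a$ is affine near that piece.

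Mollify $\chi_0$ and $\chi_1$ at a small scale, preserving this property and (5). Choose $0<\delta<1/n$ so small that:

- $\chi_a$ is affine on the $2\delta$-neighborhood of each piece labelled $a$;
- the $2\delta$-neighborhood of $\Sigma$ lies in $N$, and the first inequality of (5) holds on it for both $a$.

Put $w_a=\operatorname{sign}(\ell)e_j+s_a(\delta/|\ell|)e_i$. The $i$th entry of $s_aw_a$ is positive, so there is a symmetric positive definite $H_a$ with $H_ae_i=s_aw_a$. Set
$$\tilde\chi_a(y)=\chi_a(y)+\tfrac\varepsilon2\langle y,H_a^{-1}y\rangle,$$
with $\varepsilon>0$ small enough to keep (5).

Let $\theta$ be smooth and convex, with $\theta(t)=|t|$ for $|t|\ge\kappa$, and let $m(s,t)=(s+t+\theta(s-t))/2$. This regularized maximum is convex, and its partial derivatives $m_1,m_2$ are nonnegative and sum to one. Define $\tilde\varphi_a=m(\varphi_a,\tilde\chi_a)$ on $N$ and $\tilde\varphi_a=\varphi_a$ elsewhere. The two formulas agree near $\partial N$.

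The function $\tilde\varphi_a$ is differentiable and strictly convex, and it equals $\varphi_a$ outside a bounded set. So $\tilde\varphi_a-\langle x,\cdot\rangle$ is coercive for every $x$, and $\tilde q_a=\nabla\tilde\varphi_a$ is a homeomorphism of $\mathbb R^d$. Almost everywhere on $N$,
$$D\tilde q_a\succeq m_1Dq_a+m_2\nabla^2\tilde\chi_a.$$
By (F4), $\tilde q_a\in\mathcal H$. We have $|\tilde\varphi_a-\varphi_a|\le5\kappa$ and $\tilde q_a=q_a$ outside $N$. By (F2), $\tilde q_a$ is arbitrarily close to $q_a$ in $\mathcal H$ when $p_0(N)$ and $\kappa$ are small.

On the $2\delta$-neighborhood of a piece labelled $a$, the map $\tilde q_a$ is affine with linear part $\varepsilon H_a^{-1}$. There, the flow $\sigma^{\tilde q_a,i}$ run in direction $s_a$ moves along $w_a$. Start at $z$ and replace each successive piece, of length $b$ and label $a$, by the displacement $bw_a$. The resulting polygon stays within $\delta$ of the corresponding point of $\Sigma$. It is therefore an $i$-path, and $(\tilde q_0,\tilde q_1)\in O$.

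By Baire's theorem, $\mathcal R$ is a dense $G_\delta$ set.

**Step 3: proof of (i).** Suppose that a continuous model realizes the QP maps. Label by $0$ and $1$ the treatments with marginals $q_0\sharp p_0$ and $q_1\sharp p_0$. We may take $\nabla\psi_a=q_a^{-1}$ for these two.

The maps $\nabla\psi_a\circ g_a$ agree $Q$-a.e., hence everywhere by continuity. Call their common value $\gamma$. It is a homeomorphism of $\mathcal U$ onto an open set $\Omega$, and $\gamma\sharp Q=p_0$. Let $\Phi=\gamma^{-1}$, so that $\Phi=h_a\circ q_a$ for $a=0,1$.

By Lemma 8(i), $\Phi_i$ increases along all $i$-paths contained in $\Omega$, for the signs $s_{0,i},s_{1,i}$. Let $[z,z+\ell e_j]\subseteq\Omega$ be a rational segment with $j\ne i$. Letting $n\to\infty$ in the definition of $\mathcal R$ gives $\Phi_i(z)\le\Phi_i(z+\ell e_j)$. The reversed segment gives the opposite inequality.

By continuity, $\Phi$ is diagonal on every open box in $\Omega$. Hence $\gamma$ is locally diagonal. Its domain is a box, so it is diagonal and $\Omega$ is a box. Moreover, $g_a\circ\Phi=(\nabla\psi_a)^{-1}$ is cyclically monotone.

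Conversely, given such a $\Phi$, McCann's uniqueness theorem gives $g_a\circ\Phi=\mathrm{CM}(p_0,P_a)$. The counterfactual maps are then the QP maps.

**Step 4: proof of (ii) and (iii).** Since $\gamma$ is a diagonal homeomorphism, $p_0=\gamma\sharp Q$ is an interval product. Proposition 4 gives the converse.

At a solution $x=g_a(u)$ we have $\partial_i\psi_a(x)=\Phi_i^{-1}(u_i)$, which is the stated form of the mechanisms.

Finally, suppose that $j\notin\mathrm{pa}(i)$ for some distinct $i,j\in[d]$. By Lemma 8(ii), $\Phi_i$ is constant along $j$-paths in $\Omega$. As $\Phi_i$ is an injective function of the $i$th coordinate, these paths keep that coordinate fixed. But the definition of $\mathcal R$, applied to a rational segment in $\Omega$ parallel to $e_i$, provides a $j$-path in $\Omega$ that changes it. This is a contradiction. ∎

### Proof of Proposition 6

For a map $q$, write $z\to_iz'$ if $z'-z$ or $q(z')-q(z)$ is a positive multiple of $e_i$. Let $b=2e_1+2e_2$. We construct $q$ so that, for both $i=1$ and $i=2$, every point near $0$ is joined to every point near $b$ by a chain of such moves.

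**Step 1: interpolation.** Take finitely many triples $(z^m,x^m,H_m)$, with $H_m$ symmetric positive definite and
$$\|z^m-x^m\|<\|z^m-x^{m'}\|\qquad(m'\ne m).\tag{6}$$
For small $\varepsilon>0$, the maximum over $m$ of the functions
$$y\mapsto\langle x^m,y\rangle-\tfrac12\|x^m\|^2+\tfrac\varepsilon2\langle y-z^m,H_m^{-1}(y-z^m)\rangle$$
is attained near $z^m$ by the $m$th function alone. Mollify this maximum with a symmetric kernel of small support, and let $q$ be the gradient of the result. The potential is smooth and strongly convex, so $q$ is a smooth diffeomorphism of $\mathbb R^d$. Near $z^m$,
$$q(y)=x^m+\varepsilon H_m^{-1}(y-z^m).$$
In particular, short displacements along $H_me_i$ near $z^m$ are moves $\to_i$.

**Step 2: the triples.** Consider two disjoint lattice paths in the first three coordinates:
$$i=1:\ (1,0,0),(1,0,1),(1,1,1),(1,2,1),(1,2,0);$$
$$i=2:\ (0,1,0),(1,1,0),(2,1,0).$$
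Path $i$ lies in $\{z_i=1\}$ and leads from the line $\mathbb Re_i$ to the line $b+\mathbb Re_i$. For its $k$th edge $[v,v']$, with midpoint $\bar v$, take $H=\mathrm{Id}$ and the two pairs
$$(z,x)=\big(v+(2k-1)\delta e_i,\ \bar v+(2k-1)\delta e_i\big),\qquad(z,x)=\big(v'+2k\delta e_i,\ \bar v+2k\delta e_i\big).$$
Consecutive pairs differ by $\delta e_i$ either in $x$ or in $z$, so their points $z$ form a chain for $\to_i$.

Next, for each $i\in\{1,2\}$, each $j\ne i$ and each sign, add two points $z=x$, one on the open segment $(0,e_i/4)$ and one on $(b-e_i/4,b)$. Choose all these points distinct, with matrices satisfying $He_i=e_i\pm e_j$.

Condition (6) is clear at these last points. On the lattice paths, each $z$ is at distance $1/2$ from its own $x$. Any other $x$ of the same path is at distance at least $1/2$ in the coordinates other than $i$, and has a different $i$th coordinate. All remaining points $x$ are at distance at least $3/4-O(\delta)$. So (6) holds for small $\delta$.

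From any point close enough to $0$, we can advance along $e_i$ and use short displacements along $e_i\pm e_j$ to reach the line $\mathbb Re_i$ exactly. We then follow the chain to $b+\mathbb Re_i$, and in the same way reach any point close enough to $b$. This gives disjoint closed balls $D\ni0$ and $D'\ni b$ such that, for $i=1,2$, every point of $D$ is joined to every point of $D'$.

**Step 3: the contradiction.** Choose $P_0$ with a smooth positive density and $P_0(D),P_0(D')>1/4$. Let $P_1=q\sharp P_0$, so that $q=\mathrm{CM}(P_0,P_1)$.

Suppose that a continuous model with $\Omega_0=\Omega_1=\mathbb R^d$ realizes $q$. By continuity, $h_0=h_1\circ q$. Near a point with $H=\mathrm{Id}$ the two kinds of moves coincide, so the signs of Lemma 8 satisfy $s_{0,i}=s_{1,i}=:s_i$. Thus $s_ih_{0,i}$ strictly increases under every move $\to_i$.

Let $t_i=\max_Ds_ih_{0,i}$ and $E_i=\{s_iU_i\le t_i\}$ for $i=1,2$. Both events occur when $g_0(U)\in D$, and neither occurs when $g_0(U)\in D'$. They are independent, so
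$$\frac1{16}<P_0(D)\,P_0(D')\le\prod_{i=1}^2\mathbb P(E_i)\big(1-\mathbb P(E_i)\big)\le\frac1{16},$$
which is impossible. ∎
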